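\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Regret}{\mathrm{R}_T}
\newcommand{\ind}{\mathbf{1}}

\title{Online Learning with Many Experts:\\ One Algorithm for Every Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one algorithm for prediction with expert advice can exploit every kind of structure in a very large pool of experts without being told what to look for. For binary losses we show that it can. We give a polynomial time algorithm whose regret on every class of experts is $O(\log^3 T)\cdot\max_{n\le T}V_n\sqrt{T/n}$, where $V_n$ is the $n$-round minimax regret of a learner who knows the class, though not which expert plays which role in it. Every rate of $\sqrt T$ or above that a specialized algorithm attains is therefore attained by ours, up to a logarithmic factor that is independent of the number of experts. These rates are determined by a simple combinatorial quantity, the ladder ratio.

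For real-valued losses we prove that no such algorithm exists, and we find the price up to a logarithmic factor. If the losses have finite precision, not knowing the class multiplies the number of rounds needed for average regret $O(\epsilon)$ by $\epsilon^{-2}$ in the worst case.
\end{abstract}

\section{Introduction}

This paper is about \emph{prediction with expert advice}. A learner faces $K$ experts for $T$ rounds. In round $t$ she picks an expert $I_t$, possibly at random, then sees a loss function $\ell_t:[K]\to[0,1]$ and pays $\ell_t(I_t)$. Her regret on the sequence $L_T=(\ell_1,\ldots,\ell_T)$ is
\[
\Regret=\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i)~.
\]

The classical bound $O(\sqrt{T\log K})$ says nothing once $K$ is exponential in $T$. Large pools of experts tend to be redundant, however, and several papers show how to profit from a particular kind of redundancy. The experts may have few distinct behaviors \citep{gofer}, their losses may have low rank \citep{hazan,koren}, or they may have a small covering number \citep{cohen}. In each case the learner knows what kind of structure to expect, but not how the experts are arranged in it.

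Each of these assumptions came with its own algorithm. With i.i.d.\ losses this is unnecessary, since following the leader handles them all. \citet{hazan} ask whether an online learner can also exploit structure implicitly. \citet{cohen} ask for an algorithm that is tight both for low rank and for small covers, and for a simple way to recognize favorable environments. We take up the general question behind these requests.
\begin{quote}
\emph{Is there a single algorithm that, for every structure, does about as well as the best algorithm designed for that structure? If so, what determines its regret?}
\end{quote}

We model a structure by a \emph{class}, a table that gives the loss of each type of expert on each outcome. Our benchmark is an \emph{informed} learner, who knows the table and sees the outcomes, but is not told the type of each expert. Our algorithms are \emph{blind}: they see only the losses. We make no assumption of convexity, symmetry or finite dimension.

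The types must be withheld from the benchmark for the question to make sense. In the bounded variation example of \citet{cohen}, half of the experts that have never erred start to err in each round, and they continue forever. Every blind learner has linear regret there, although there are only $T+1$ types.

\subsection{Our contributions}

For binary losses we answer the question positively. We define the \emph{ladder ratio} $\Lambda$ of a loss sequence, which measures the threshold patterns that appear when a few rounds are merged into one. We give a blind algorithm with regret $\tO(\sqrt{\Lambda T})$, and we show that any ladder can be turned into an environment that defeats even the informed learner. As a result, the algorithm matches on every class every achievable rate that grows at least as fast as $\sqrt T$. This restriction on the rate is necessary.

For real-valued losses the answer is different. If the informed learner reaches average regret $\epsilon$ in $n$ rounds, then one blind algorithm reaches $2\epsilon$ in $\tO(n/\epsilon^2)$ rounds, provided that the losses have finite precision. We construct classes on which the factor $\epsilon^{-2}$ cannot be avoided.

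\subsection{Related work}

\paragraph{Experts with hidden structure.}
\citet{gofer} show that $N$ distinct experts hidden in a large pool cost $\Theta(\sqrt{NT})$. \citet{cohen} extend the upper bound to $\epsilon$-covers. For rank $d$, \citet{hazan} obtain $O(d\sqrt T)$ and \citet{koren} obtain $\tO(\sqrt{dT})$. Each of these results concerns one family of loss matrices. All our lower bounds hide the best expert in a shrinking set of indistinguishable copies, as those of \citet{gofer} and \citet{cohen} do.

\paragraph{Data-dependent bounds.}
\citet{foster} bound the regret by the empirical Rademacher complexity, in a supervised model where the advice is seen before predicting. For $K$ experts their bound carries a factor that grows with $\log K$. Sequential Rademacher complexity \citep{rakhlin} applies when the learner knows the function that each expert represents. The idea of competing with an algorithm that knows the instance up to relabeling comes from other fields \citep{afshani,orlitsky}.

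\paragraph{Learning with oracles.}
The closest technique to ours is that of \citet{assos}, who learn an unknown concept class through an ERM oracle. They keep a pool of hypotheses, add a consistent one when the whole pool fails, and extract thresholds from the failures. Our trackers follow this plan. Their bounds are worst-case bounds in terms of the threshold and Littlestone dimensions, and their passage from the realizable to the agnostic case loses in the exponent of $T$. See \citet{attias} for later work on this model.

\paragraph{Ladders.}
Our ladders have a width. Width one gives the threshold dimension \citep{alon}, and unbounded width gives, up to conventions, the semi-ladder index \citep{fabianski,manurangsi}. The regret depends on the growth between these two extremes.

\paragraph{Chaining and guessing.}
Running Exponential Weights over guesses of a short description of the best expert is due to \citet{bendavid}. Chaining such algorithms across scales goes back to \citet{cbl99} and \citet{gaillard}, and second order corrections to the losses to \citet{hazankale}. We use all three ideas.

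\section{Preliminaries and Main Results}

We assume that $T\ge2$ and write $\gamma=1+\ln(T+1)$. All learners know $K$ and the horizon. The loss sequence is fixed in advance.\footnote{Against an adaptive environment, rerun the algorithm on the past losses with fresh coins in every round. The conditional law $p_t$ of $I_t$ is then a function of the past losses, and our upper bounds hold for $\sum_t\langle p_t,\ell_t\rangle$ on every sequence.} The constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Exponential weights}

Exponential Weights follows each of $N$ strategies with probability proportional to $\exp(-\eta\cdot\text{its cumulative expected loss})$.

\begin{lemma}[{\citealp[Theorem 2.2]{cbl06}}]\label{lem:ew}
For losses in $[0,1]$ and $\eta=\sqrt{8\ln(N)/T}$, the expected loss of Exponential Weights exceeds that of the best strategy by at most $\sqrt{(T/2)\ln N}$.
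\end{lemma}

We also use Khintchine's inequality \citep{szarek}: a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$.

\subsection{Classes and ladders}

\begin{definition}[Class]
A \emph{class} is a function $F:Z\times\Theta\to[0,1]$, where $Z$ is a set of outcomes and $\Theta$ is a set of types. It is \emph{binary} if its values are in $\{0,1\}$. An \emph{instance} assigns a type to each expert and an outcome $z_t$ to each round, with repetitions allowed, and sets $\ell_t(i)=F(z_t,\text{type of }i)$. An \emph{informed} learner knows $F$ and sees $z_t$ and $\ell_t$ after round $t$. We write $V_n=V_n(F,K)$ for the minimax regret of informed learners on instances with $n$ rounds and $K$ experts.
\end{definition}

A loss sequence is itself a class, whose outcomes are the rounds and whose types are the experts. The next definition therefore applies to both.

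\begin{definition}[Ladder]
A \emph{ladder of length $m$ and width $w$} in a binary class consists of types $\theta_1,\ldots,\theta_{m+1}$ and sets $H_1,\ldots,H_m$ of at most $w$ outcomes each, such that
\[
\max_{z\in H_a}F(z,\theta_j)=\ind[j\le a]\qquad\text{for all } a\in[m],\ j\in[m+1]~.
\]
The \emph{ladder ratio} $\Lambda_{T,K}(F)$ is the largest value of $m/w$ over all ladders with $mw\le T$ and $m\le\log_2K$, or zero if there is none. For a loss sequence we write $\Lambda(L_T)$.
\end{definition}

Note that $\Lambda(L_T)\le\min\{T,\log_2K\}$. Also $\Lambda(L_T)\ge1$, unless all the experts have identical losses. Ladders are hard even for an informed learner, as we prove in Appendix~\ref{app:ladder}.

\begin{lemma}\label{lem:ladder}
If $F$ has a ladder of length $m\le\log_2K$ and width $w$, then $V_n\ge m/4$ for all $n\ge mw$. This holds even if some expert is promised to have zero loss.
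\end{lemma}

\subsection{Main results}

Our first result says that the ladder ratio can replace $\log K$.

\begin{theorem}\label{thm:main}
There is a blind algorithm, running in time polynomial in $K$ and $T$, whose regret on every binary loss sequence is
\[
\Regret=O\left(\sqrt{\Lambda(L_T)\,T}\,\log^3T\right)~.
\]
\end{theorem}

Together with Lemma~\ref{lem:ladder}, this answers our question for binary losses.

\begin{corollary}\label{cor:main}
On every instance of every binary class $F$, the same algorithm has
\begin{equation}\label{eq:main}
\Regret\le O(\log^3T)\cdot\max_{n\le T}V_n\sqrt{T/n}~.
\end{equation}
In particular, if $V_n\le U(n)$ for all $n\le T$ and $U(n)/\sqrt n$ is nondecreasing, then $\Regret=O(U(T)\log^3T)$. Moreover,
\begin{equation}\label{eq:char}
\tfrac14\sqrt{\Lambda_{T,K}(F)}\le\max_{n\le T}\frac{V_n}{\sqrt n}\le O(\log^3T)\sqrt{\Lambda_{T,K}(F)}~.
\end{equation}
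\end{corollary}

The maximum in \eqref{eq:main} cannot be replaced by $V_T$, or even by $V_T+\sqrt T$. Appendix~\ref{app:envelope} gives classes with $V_T=\tO(\sqrt T)$ such that every blind algorithm has regret $\Omega(T^{3/4})$ on one of them.

We turn to real-valued losses. Here we assume that all losses lie in a known set of $Q$ values.

\begin{theorem}\label{thm:real}
There is a blind algorithm such that, on every instance of every class with values in this set and for every $n\le T$,
\[
\Regret\le\frac{V_n}{n}\,T+O\left(\sqrt{nT\log(QT)}\right)~.
\]
\end{theorem}

So one algorithm learns every such class that is learnable at all. If $V_n\le\epsilon n$, its average regret is at most $2\epsilon$ after $O(n\epsilon^{-2}\log(Qn/\epsilon))$ rounds. Our last result shows that the overhead is real.

\begin{theorem}\label{thm:lower}
Let $B\ge1$ be an integer, $0<\tau\le1/(6\sqrt B)$, $T=B\lceil\tau^{-16}\rceil$ and $K=2^T$. There is a finite family of classes, with values in a common set of size at most $3T+1$, each of which satisfies
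\[
V_n\le4\tau^2\sqrt B\,n+2\tau T/B\qquad\text{for all }n\le T~,
\]
such that every blind algorithm has $\Regret\ge\tau T/24$ on an instance of one of them.
\end{theorem}

The theorem has two consequences.
\begin{itemize}
\item \emph{Theorem~\ref{thm:real} is tight up to its logarithm.} Fix a small constant $\omega=\tau\sqrt B$ and let $B$ grow. For $n=\lceil T/(\omega B)\rceil$ we have $V_n\le\epsilon n$ with $\epsilon=6\omega\tau$. Yet after $T=\Theta_\omega(n/\epsilon^2)$ rounds, the blind average regret is still at least $\epsilon/(144\omega)$, an arbitrarily large multiple of $\epsilon$.
\item \emph{The bound \eqref{eq:main} is impossible for real-valued losses.} Take $B=\lceil\tau^{-3/2}\rceil$ with $\tau$ small. Using also $V_n\le n$, we get $\max_nV_n\sqrt{T/n}\le4\tau^2\sqrt B\,T+\sqrt{2\tau/B}\,T=O(\tau^{5/4}T)$. This is smaller than $\tau T$ by a power of $T$.
\end{itemize}

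\section{Algorithm}\label{sec:alg}

In this section and the next, the losses are binary. The algorithm has two parts. A \emph{tracker} approximates a given expert by a sequence of experts that has a short description. We run trackers for all experts at geometrically spaced accuracies, and group together the experts whose descriptions agree. We then chain copies of Exponential Weights along the resulting tree of groups.

\subsection{Tracking one expert}

Fix a target expert $i$. Say that round $t$ \emph{hits} expert $j$ if $\ell_t(j)=1$ and $\ell_t(i)=0$. Before each round, Algorithm~\ref{alg:track} names a \emph{leader}, and its aim is that the leader is rarely hit. It keeps a pool $P$ of experts that were hit in the past, and a set $C\ni i$ of experts that it has not yet separated from the target.

\begin{algorithm}[ht]
\caption{Tracker for the target $i$}\label{alg:track}
\begin{algorithmic}
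\STATE \textbf{Parameters}: Positive integers $m,w$.
\STATE \textbf{Set}: $b=\lceil T/m\rceil$, $h=\lceil\gamma b/w\rceil$, $C=[K]$, and let $P$ be an empty list.
\FOR{each phase, until the game ends}
\STATE Put the \emph{candidates} $P\cup\{\min C\}$ in a uniformly random order.
\REPEAT
\STATE Let the leader be the first candidate with fewer than $h$ hits in this phase.
\STATE Observe the next round.
\UNTIL{the phase has lasted $b$ rounds, or every candidate has at least $h$ hits in it}
\IF{every candidate has at least $h$ hits in this phase}
\STATE Greedily choose a set $H$ of rounds of this phase that together hit every candidate.
\FOR{$t\in H$ in increasing order}
\STATE If $t$ hits members of $C$, append the smallest to $P$ and delete them all from $C$.
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call an execution of the \textbf{if} block a \emph{refresh}. The greedy rule repeatedly takes a round that hits the most candidates not yet hit. Different refreshes use different rounds, so $|P|\le T$.

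After every round but the last, the tracker sends a \emph{message}, which is usually empty. It lists the rounds that have just caused an addition to $P$. If a new phase starts or the leader changes, it also gives the position of the new leader in $P$, with $0$ standing for $\min C$. The messages and the past losses determine $C$, $P$ and the leader, \emph{without reference to $i$}. This is because a listed round hits exactly the experts whose loss in it is $1$.

Messages are words over an alphabet of size $A=2T+1$. Give the empty word the \emph{prior} $1-1/T$, and give a word of length $k\ge1$ the prior $(2AT)^{-k}$. These priors sum to at most one. The \emph{cost} of a run is minus the logarithm of the product of the priors of its messages.

There is one exception. If $2m>\log_2K$ we use the \emph{trivial tracker}, whose leader is always $i$. It sends a single message before the first round, the name $i$, with prior $1/K$.

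\subsection{Chaining the trackers}

Let $\kappa\ge1$ be an integer, our guess for the ladder ratio. Let $S=S(\kappa)$ be the largest $s\ge1$ with $4^{s+1}\kappa\le T$, or zero if there is none. For $1\le s\le S$ set
\[
w_s=2^s~,\qquad m_s=\kappa2^s~,\qquad\eta_s=2^{s-2}\sqrt{\kappa/T}~.
\]
Then $4m_sw_s\le T$ and $\sum_s\eta_s\le1/4$. For each expert $i$ and level $s$ we run a tracker with target $i$ and parameters $m_s,w_s$. At level $0$ the leader is always expert $1$. Let $g^s_t(i)\in\{0,1\}$ be the loss in round $t$ of the level $s$ leader for $i$.

Two experts are in the same \emph{$s$-cell} if their trackers at levels $1,\ldots,s$ have sent the same messages in every round so far. There is a single $0$-cell. The cells get finer with $s$ and with time, and the experts of an $s$-cell share their leaders at levels $0,\ldots,s$.

\begin{algorithm}[ht]
\caption{Chained Exponential Weights}\label{alg:chain}
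\begin{algorithmic}
\STATE \textbf{Parameters}: Guess $\kappa$, depth $0\le d\le S(\kappa)$.
\STATE \textbf{Set}: $W^s(i)=1/K$ if the level $s$ trackers are trivial, and $W^s(i)=1$ otherwise.
\FOR{$t=1,2,\ldots,T$}
\STATE Give each $d$-cell the distribution concentrated on its level $d$ leader.
\STATE For $s=d,\ldots,1$, give each $(s-1)$-cell the mixture of the distributions of its $s$-cells, with weights proportional to $W^s$ (each cell is counted once).
\STATE Draw $I_t$ from the distribution of the $0$-cell and observe $\ell_t$.
\STATE Let $y^s_t(i)$ be the expected loss under the distribution of the $s$-cell of $i$.
\FOR{all $i\in[K]$ and $1\le s\le d$}
\STATE \textbf{Set}: $\alpha^s_t(i)=1+4\sum_{r=1}^s\eta_r\bigl(1-2g^{r-1}_t(i)\bigr)$.
\STATE \textbf{Update}: $W^s(i)\gets W^s(i)\exp\bigl(-\eta_s\,\alpha^s_t(i)\,(y^s_t(i)-g^{s-1}_t(i))\bigr)$.
\STATE Advance the level $s$ tracker of $i$, and multiply $W^s(i)$ by the prior of its message, if any.
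\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction on $t$, the weight $W^s$ is constant on each $s$-cell, so Algorithm~\ref{alg:chain} is well defined.

\subsection{Analysis}

We first show that a tracker can only do badly by building a ladder.

\begin{lemma}\label{lem:track}
Suppose that $m/w>\Lambda(L_T)$ and $4mw\le T$. For every target, the expected number of rounds that hit the leader is at most $5\gamma^2T/w$, and the expected cost is at most $9\gamma^2m$.
\end{lemma}

\begin{proof}
The trivial tracker is never hit and costs $\ln K\le2m$. So assume that $2m\le\log_2K$.

\emph{The sets $H$ are small.} At a refresh, every candidate is hit by at least $h$ of at most $b$ rounds. Each greedy step therefore hits at least a fraction $h/b$ of the remaining candidates. After $w$ steps at most $(T+1)e^{-hw/b}<1$ remain, so $|H|\le w$. The target has loss zero in all the rounds of $H$.

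\emph{The pool is a ladder.} Let $j_1,j_2,\ldots$ be the members of $P$. Suppose that $j_a$ is appended because of round $t\in H$, and let $H'$ be the set chosen at the previous refresh, or the empty set if there was none. Put
\[
H_a=H'\cup\{u\in H:u\le t\}~.
\]
The members appended before the previous refresh were candidates at that refresh, so $H'$ hits them. Every later member up to $j_a$ is hit by the round that appended it, which lies in $H_a$. On the other hand, once $t$ has been processed, all the members of $C$ have loss zero throughout $H_a$. They include the target and $j_{a+1},j_{a+2},\ldots$.

If $|P|$ ever reached $2m$, then $j_1,\ldots,j_{2m}$ followed by the target would form a ladder of length $2m$ and width $2w$. Since $4mw\le T$ and $2m\le\log_2K$, this would give $\Lambda(L_T)\ge m/w$. Hence $|P|<2m$.

\emph{There are few leaders.} Every refresh enlarges $P$, because $H$ hits $\min C$. At most $m$ phases last $b$ rounds, and at most one is cut short by the end of the game. So there are at most $3m$ phases.

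The phases and their candidates do not depend on the random orders. Neither does the time at which a candidate receives its $h$-th hit of the phase, which we take to be infinite if it never does. The $k$-th candidate in the order can become the leader only if this time is strictly later for it than for the first $k-1$. This has probability at most $1/k$. So a phase has at most $\gamma$ leaders in expectation, and the number $D$ of pairs (phase, leader) satisfies $\E D\le3m\gamma$.

Each such pair accounts for at most $h$ hits to the leader. From $4mw\le T$ we get $b\le\frac54T/m$ and $h\le\frac32\gamma T/(mw)$, which gives the first claim. The messages contain at most $2m+D$ symbols in total, each of cost $\ln(2AT)\le2\gamma$. The empty messages cost at most $-(T-1)\ln(1-1/T)\le1$. As $\gamma\ge2$, the expected cost is at most $1+2\gamma(2m+3m\gamma)\le9\gamma^2m$.
\end{proof}

Next we bound the loss of the chain. The level $s$ weights pay a second order term only for deviations from the level $s-1$ leader.

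\begin{lemma}\label{lem:chain}
Fix an expert $i$. Write $g^s_t=g^s_t(i)$ and $y^s_t=y^s_t(i)$, and let $c_s$ be the cost of its level $s$ tracker. For every outcome of the trackers' coins,
\[
\sum_ty^0_t\le\sum_tg^d_t+\sum_{s=1}^d\left(\frac{c_s}{\eta_s}+4\eta_s\sum_t\bigl|g^d_t-g^{s-1}_t\bigr|\right)~.
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]$ define
\[
\phi^s_t(y)=y+4\sum_{r=1}^s\eta_r\bigl|y-g^{r-1}_t\bigr|~.
\]
Since each $g^{r-1}_t$ is $0$ or $1$, this function is affine, with slope $\alpha^s_t=\alpha^s_t(i)\in[0,2]$.

Fix $s\ge1$, and let $\Phi$ be the total weight of the $s$-cells inside the $(s-1)$-cell of $i$. Initially $\Phi\le1$. The messages do not increase $\Phi$. Indeed, each $s$-cell inside the new $(s-1)$-cell of $i$ is determined by an old $s$-cell and a level $s$ message, and the priors sum to at most one.

Consider the exponential update of round $t$. The cells counted in $\Phi$ share $\alpha^s_t$ and $g^{s-1}_t$, and the weighted mean of their losses $y$ is $y^{s-1}_t$. Each weight is multiplied by $e^{-\eta_sx}$, where $x=\alpha^s_t(y-g^{s-1}_t)$. We have $|\eta_sx|\le1$ and $x^2\le4|y-g^{s-1}_t|$, and the last expression is affine in $y$. By the inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$, the update changes $\ln\Phi$ by at most
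\[
-\eta_s\alpha^s_t\bigl(y^{s-1}_t-g^{s-1}_t\bigr)+4\eta_s^2\bigl|y^{s-1}_t-g^{s-1}_t\bigr|~.
\]
At the end, $\ln\Phi\ge\ln W^s(i)=-c_s-\eta_s\sum_t\alpha^s_t(y^s_t-g^{s-1}_t)$. Hence
\[
\sum_t\alpha^s_t\bigl(y^{s-1}_t-y^s_t\bigr)\le\frac{c_s}{\eta_s}+4\eta_s\sum_t\bigl|y^{s-1}_t-g^{s-1}_t\bigr|~.
\]
The left side equals $\sum_t\bigl(\phi^s_t(y^{s-1}_t)-\phi^s_t(y^s_t)\bigr)$. Rearranging,
\[
\sum_t\phi^{s-1}_t(y^{s-1}_t)\le\sum_t\phi^s_t(y^s_t)+\frac{c_s}{\eta_s}~.
\]
Sum over $s$, and use $\phi^0_t(y)=y$ and $y^d_t=g^d_t$.
\end{proof}

Lemma~\ref{lem:chain} involves deviations in both directions, while Lemma~\ref{lem:track} controls only one of them. But a leader that often does better than the best expert is already good enough, and we can stop the chain at its level.

\begin{lemma}\label{lem:depth}
If $\kappa>\Lambda(L_T)$, then for some $d\le S$ the regret of Algorithm~\ref{alg:chain} is at most $(66S+20)\gamma^2\sqrt{\kappa T}$.
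\end{lemma}

\begin{proof}
Let $i$ be a best expert, and put
\[
E_s=\E\sum_t\bigl(g^s_t-\ell_t(i)\bigr)_+~,\qquad\Delta_s=\E\sum_t\bigl(g^s_t-\ell_t(i)\bigr)~.
\]
Then $\E\sum_t|g^s_t-\ell_t(i)|=2E_s-\Delta_s$. Lemma~\ref{lem:track} gives $E_s\le5\gamma^2T2^{-s}$ and $\E c_s\le9\gamma^2\kappa2^s$. The first of these bounds holds trivially for $s=0$.

Let $d$ be the first level with $\Delta_d\le0$, or $d=S$ if there is none. Then $\Delta_{s-1}>0$ for $1\le s\le d$. By Lemma~\ref{lem:chain} and the triangle inequality,
\[
\Regret\le\Bigl(1-4\sum_{s=1}^d\eta_s\Bigr)\Delta_d+\sum_{s=1}^d\left(\frac{\E c_s}{\eta_s}+8\eta_s(E_d+E_{s-1})\right)~.
\]
The first term is at most $E_S$, and $E_S\le20\gamma^2\sqrt{\kappa T}$ because $4^{S+2}\kappa>T$. Each summand is at most $(36+30)\gamma^2\sqrt{\kappa T}$.
\end{proof}

\section{Tuning $\kappa$ and $d$ Automatically}

The right values of $\kappa$ and $d$ depend on the whole sequence. Following the way \citet{cohen} tune their accuracy, we run one copy of Algorithm~\ref{alg:chain} for each power of two $\kappa\in[1,2T]$ and each $d\le S(\kappa)$. We combine these $O(\log^2T)$ copies by Exponential Weights.

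\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Lambda(L_T)=0$, the experts are identical and the regret is zero. Otherwise $1\le\Lambda(L_T)\le T$, so some guess satisfies $\Lambda(L_T)<\kappa\le2\Lambda(L_T)$. By Lemma~\ref{lem:depth}, one copy has regret $O(\sqrt{\Lambda(L_T)T}\log^3T)$. By Lemma~\ref{lem:ew}, combining the copies adds $O(\sqrt{T\log T})$. There are $O(K\log^2T)$ trackers and at most $K$ cells at each level, so the running time is polynomial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take a ladder that attains $\Lambda_{T,K}(F)$, and let $n=mw$. Lemma~\ref{lem:ladder} gives $V_n/\sqrt n\ge\frac14\sqrt{m/w}$, which is the first inequality in \eqref{eq:char}. A ladder in an instance of $F$ gives a ladder in $F$, so $\Lambda(L_n)\le\Lambda_{T,K}(F)$ for every instance with $n\le T$ rounds. Theorem~\ref{thm:main} now gives both \eqref{eq:main} and the second inequality in \eqref{eq:char}, the case $n=1$ being trivial.
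\end{proof}

\section{Real-Valued Losses}

In this section we prove Theorems~\ref{thm:real} and~\ref{thm:lower}. Both proofs, and that of Lemma~\ref{lem:ladder}, hide the types in the same way. Label the experts by strings in $[q]^n$, using every string at least once, and draw a uniform secret string $\sigma$. The \emph{exit time} of an expert is the first position at which its label differs from $\sigma$, or $n+1$ if there is none. Given $\sigma_1,\ldots,\sigma_{j-1}$, all exit times below $j$ are known, and each of the other experts has exit time $j$ with probability $1-1/q$.

\subsection{Upper bound}

A \emph{script} with $k$ probes consists of times $0=t_0<t_1<\cdots<t_k\le T$, rounds $u_j\in(t_{j-1},t_j]$, loss values $v_j$, and indices $a_j\in\{0,\ldots,j\}$. Let $r_j$ be the smallest expert whose losses in rounds $u_1,\ldots,u_j$ are $v_1,\ldots,v_j$, or expert $1$ if there is none. In the rounds $(t_j,t_{j+1}]$ the script follows $r_{a_j}$, where $t_{k+1}=T$. A blind learner can carry out any script, and at most $(QT^3)^n$ scripts have fewer than $n$ probes.

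For each $n\le T$ we run Exponential Weights on these scripts. We run one more copy on the experts themselves, and we combine the $T+1$ copies by Exponential Weights.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
If $K<T^n$, the copy that runs on the experts has regret at most $\sqrt{nT\ln T}$. So assume that $K\ge T^n$. Let $\epsilon=V_n/n+3/T$, which we may assume is at most $1$. By Lemma~\ref{lem:ew}, it suffices to find a script with fewer than $n$ probes and regret at most $\epsilon T+n$.

Let $i$ be a best expert, and choose the probes at random as follows. Given the first $j$ probes, let $t_{j+1}$ be the smallest $t\in(t_j,T]$ such that
\begin{equation}\label{eq:fail}
\sum_{u=t_j+1}^t\bigl(\ell_u(r_a)-\ell_u(i)\bigr)>\epsilon(t-t_j)\qquad\text{for all }0\le a\le j~.
\end{equation}
If there is no such $t$, stop. Otherwise draw $u_{j+1}$ uniformly from $(t_j,t_{j+1}]$ and set $v_{j+1}=\ell_{u_{j+1}}(i)$.

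Suppose that some run stops with $k<n$ probes. For $j<k$, the minimality of $t_{j+1}$ gives an index $a_j$ such that $r_{a_j}$ loses at most $\epsilon(t_{j+1}-t_j)+1$ more than $i$ during $(t_j,t_{j+1}]$. The stopping rule gives an index $a_k$ with excess loss at most $\epsilon(T-t_k)$ in the remaining rounds. This is the required script.

Suppose instead that every run has at least $n$ probes. We build a random instance whose outcomes are those of the rounds $u_1,\ldots,u_n$. Use labels in $[T]^n$, with $\sigma$ independent of the run. An expert with exit time $j\le n$ receives the type of $r_{j-1}$, and an expert with exit time $n+1$ receives the type of $i$.

Condition on $u_1,\ldots,u_{j-1}$ and $\sigma_1,\ldots,\sigma_{j-1}$. These determine everything that an informed learner sees before round $j$, because the experts with exit time at least $j$ have so far had exactly the losses of $i$. Whichever expert she picks has, with probability at least $1-1/T$ and independently of $u_j$, the type of one of $r_0,\ldots,r_{j-1}$. By \eqref{eq:fail}, her expected loss exceeds that of the type of $i$ by at least $(1-1/T)\epsilon-1/T\ge\epsilon-2/T$. Hence $V_n\ge n(\epsilon-2/T)>V_n$, a contradiction.
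\end{proof}

Some limit on the precision is needed. Without it, the low order digits of the losses in the bounded variation example could spell out the index of each expert. This tells a blind learner nothing, but after one round it identifies all the types for a learner who knows the table.

\subsection{Lower bound}

We start from a threshold pattern of height about $\tau$, and add sparse noise of size one to experts that exited long ago. A blind learner cannot predict the noise. An informed learner can mix these experts so that the noise cancels the next $B$ steps of the threshold. The difficulty is that this must work whichever types the environment decides to include.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use losses in $[-1,2]$, and at the end apply the map $x\mapsto(x+1)/3$. Put $N=T/B\ge\tau^{-16}$ and $\rho=\tau^4$. Note that $\tau\le1/6$, $B\le N$ and $T\le\tau^{-18}$.

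\paragraph{The classes.}
The outcomes are $[T]$, divided into $N$ \emph{windows} of $B$ consecutive outcomes. The types are $[T+1]$. A type $\theta$ is \emph{eligible} for a window $W$ if $\theta\le\min W-N$. Independently for each eligible pair, make $\theta$ a \emph{helper} of $W$ with probability $\rho$. For $z\in W$, let $\xi(z,\theta)$ be an independent uniform sign if $\theta$ is a helper of $W$, and zero otherwise. Set
\[
F(z,\theta)=\frac\tau2\Bigl(1+\frac\theta T\Bigr)\ind[\theta\le z]+\xi(z,\theta)~.
\]
Thus $F(z,\theta)=0$ if $\theta>z$. If $\theta\le z$, the fractional part of $F(z,\theta)$ reveals $\theta$.

Given a set of types $I$ and a window $W$, let $N'$ be the number of eligible types in $I$. Let $J$ be the set of helpers in $I$ whose signs on $W$ have a negative sum. Call $W$ \emph{rich} if $N'\ge N$. Call it \emph{served} if it is rich and
\begin{equation}\label{eq:served}
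|J|\le\rho N'~,\qquad\sum_{\theta\in J}\xi(z,\theta)\le-\frac{\rho N'}{6\sqrt B}\quad\text{for all }z\in W~.
\end{equation}
Our family consists of the \emph{good} classes, which are those satisfying:
\begin{enumerate}
\item[(a)] any two windows have at most $2\rho^2T$ common helpers;
\item[(b)] for every $I$, at most $N/B$ windows are rich but not served.
\end{enumerate}

By the Chernoff bound, (a) fails with probability at most $T^2e^{-\rho^2T/3}\le\tau^{-36}e^{-\tau^{-8}/3}$. For (b), fix $I$ and a rich window. An eligible type lies in $J$ with probability at most $\rho/2$. By symmetry and Khintchine's inequality, $\E[\xi(z,\theta)\ind[\theta\in J]]\le-\rho/(3\sqrt B)$. By Hoeffding's inequality, \eqref{eq:served} fails with probability at most
\[
(B+1)e^{-\rho^2N/(72B)}\le2^{-4B^2}~,
\]
where we used $\rho^2N\ge\tau^{-8}\ge(36B)^4$. The windows are independent. A union bound over $I$ and over sets of windows shows that (b) fails with probability at most $2^{T+1}2^N2^{-4BN}\le2^{-T}$. So $F$ is good with probability at least $1-\tau/16$.

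\paragraph{The blind learner.}
Let $z_t=t$, use labels in $[2]^T$, and let the type of each expert be its exit time. The losses before round $t$ depend only on $\sigma_1,\ldots,\sigma_{t-1}$ and on the noise at earlier outcomes. Given these, every expert has expected loss at least $\tau/4$ in round $t$. Classes that are not good contribute at most $2T\cdot\tau/16$ to the learner's expected loss. So her loss is at least $\tau T/8$ on some instance of a good class, while the expert of type $T+1$ has loss zero.

\paragraph{The informed learner.}
Fix a good class and an instance with $n\le T$ rounds, and let $I$ be the set of types present. If $W$ is served, then \eqref{eq:served} shows that the average of $\xi(z,\theta)$ over $\theta\in J$ is at most $-1/(6\sqrt B)$ for $z\in W$. It also shows that $|J|\ge\rho N/(6\sqrt B)$. So by (a), for $z\notin W$ this average is at most $12\rho B^{3/2}\le\tau$.

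Let $f$ be the largest outcome so far, initially $0$. The learner knows the type of every expert whose type is at most $f$. Call the other experts \emph{live}. Her \emph{basic strategy}, defined as long as there is a live expert, is as follows. If $f=T$ she follows a live expert and loses nothing. Otherwise let $W$ be the window containing $f+1$. Its eligible types are at most $f$, so she knows $J$ and whether $W$ is served. If it is, then with probability $p=6\tau\sqrt B\le1$ she follows an expert whose type is uniform in $J$. In all other cases she follows the smallest live expert.

Let $z$ be the next outcome. The live expert loses nothing if $z\le f$, at most $\tau$ if $z\le f+N$, and at most $2$ in any case. The helpers contribute at most $2p\tau$ to the expected loss. If $W$ is served and $z\in W$, then the whole expected loss is at most $\tau+p\bigl(\tau-1/(6\sqrt B)\bigr)=p\tau$. So the expected loss can exceed $2p\tau$ only in the following rounds, all of which increase $f$.
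\begin{itemize}
\item $z>f+N$. There are at most $B$ such rounds, each with excess at most $2$. In the remaining cases the excess is at most $\tau$.
\item $z$ lies beyond $W$. There are at most $N$ such rounds.
\item $z\in W$, and $W$ is rich but not served. By (b), there are at most $N$ such rounds.
\item $z\in W$, $W$ is not rich, and the live expert has positive loss. Such a round increases $|I\cap[f]|$, which is less than $2N+B$ while $W$ is not rich. So there are at most $3N$ such rounds.
\end{itemize}
Hence, on any initial segment of the game on which it is defined, the basic strategy loses at most $2p\tau n+2B+5\tau N$.

For each type $\theta$, consider the strategy that plays the basic one until an expert of type $\theta$ is identified, and follows that expert afterwards. It plays arbitrarily if neither is possible, which never happens for $\theta\in I$. An expert of type $\theta$ is live and has loss zero until the round that identifies it, in which its loss is at least $-1$. Running Exponential Weights on these $T+1$ strategies therefore gives regret at most
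\[
2p\tau n+2B+5\tau N+1+3\sqrt{(T/2)\ln(T+1)}\le12\tau^2\sqrt B\,n+6\tau N~,
\]
where we used $\tau N\ge\tau^{-15}$ and $T\le\tau^{-18}$. Dividing the blind and informed bounds by three completes the proof.
\end{proof}

\section{Applications}

We return to binary losses. All the bounds in this section hold simultaneously for the algorithm of Theorem~\ref{thm:main}.

\subsection{Hereditary assumptions}

Call a family of binary loss matrices \emph{hereditary} if it is closed under deleting, repeating and permuting rounds and experts. Bounds on the number of distinct experts, the rank, the sign rank, the max-norm, the VC dimension and the Littlestone dimension all define hereditary families.

\begin{corollary}
Let $U(n)/\sqrt n$ be nondecreasing. Suppose that for each $n\le T$, some algorithm has regret at most $U(n)$ on all the $n\times K$ matrices of a hereditary family that contain an expert with zero loss. Then $\Regret=O(U(T)\log^3T)$ on every $T\times K$ matrix of the family.
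\end{corollary}

\begin{proof}
View $L_T$ as a class. All of its instances belong to the family. Applying Lemma~\ref{lem:ladder} to a ladder that attains $\Lambda(L_T)$ gives $\sqrt{m/w}\le4U(mw)/\sqrt{mw}\le4U(T)/\sqrt T$. Now apply Theorem~\ref{thm:main}.
\end{proof}

So, for rates of $\sqrt T$ and above, the promise of a perfect expert does not improve the exponent.

\subsection{Losses with a low rank pattern}

The ladder ratio depends only on where the zeros are. This lets us weaken the low rank assumption considerably.

\begin{corollary}
Suppose that $\ell_t(i)=\ind[M_{ti}\ne0]$ for a matrix $M$ of rank $d$ over any field. Then $\Regret=O(\sqrt{dT}\log^3T)$.
\end{corollary}

\begin{proof}
Given a ladder with experts $j_1,\ldots,j_{m+1}$, choose $t_a\in H_a$ with $\ell_{t_a}(j_a)=1$. The matrix $(M_{t_aj_b})_{a,b\le m}$ is triangular with a nonzero diagonal. Hence $m\le d$, and so $\Lambda(L_T)\le d$.
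\end{proof}

Taking $M$ to be the loss matrix recovers, up to logarithms, the binary cases of the bounds for low rank and for few distinct experts. The corollary also covers hidden parities, and experts that are correct exactly on a hidden hyperplane. In these examples the real rank of the loss matrix can be much larger than $d$.

\subsection{Experts without long thresholds}

Let $\lambda(w)$ be the greatest length of a ladder of width $w$ in $F$, and let $\beta\ge1$. If $\lambda(w)\le cw^\beta$ for all $w$, where $c\ge1$, then
\begin{equation}\label{eq:beta}
\Lambda_{T,K}(F)\le\max_w\min\{cw^{\beta-1},T/w^2\}\le c^{2/(\beta+1)}\,T^{(\beta-1)/(\beta+1)}~.
\end{equation}
If $\lambda(w)=\Theta(w^\beta)$, then Lemma~\ref{lem:ladder} with $w\approx T^{1/(\beta+1)}$ gives a matching lower bound. For large $K$, the informed and the blind regret are then both $T^{\beta/(\beta+1)}$, up to logarithms and constants that depend on the class.

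The bounded variation example of \citet{cohen} is a ladder of width one. We now show that it is the only cause of linear regret.

\begin{corollary}
If $\lambda(1)\le k$, where $k\ge1$, then $\Regret=O(T^{k/(k+1)}\log^3T)$. The exponent cannot be improved, even by an informed learner.
\end{corollary}

\begin{proof}
We use the pigeonhole argument of \citet{assos}. Let $f_k=w+w^2+\cdots+w^k$. We claim that a ladder of width $w$ and length $m>f_k$ has, among its types, a ladder of width one and length $k+1$. This is clear for $k=0$. For $k\ge1$, some $z\in H_m$ has loss one on more than $f_{k-1}+1$ of the types. These types form a ladder of length greater than $f_{k-1}$. Apply the claim to it, and then append $z$ and $\theta_{m+1}$. It follows that $\lambda(w)\le kw^k$. The bound now follows from \eqref{eq:beta} and Theorem~\ref{thm:main}, since $k^{2/(k+1)}\le2$.

For the lower bound, let the types be the strings in $\mathbb N^k$, together with one type whose loss is always zero. The outcomes are nonempty strings, and a type has loss one exactly on its prefixes. Each type has loss one on at most $k$ outcomes, so $\lambda(1)\le k$. Every initial segment of $[v]^k$ in the lexicographic order is cut out by at most $kv$ prefixes. So $\lambda(kv)\ge v^k$, and Lemma~\ref{lem:ladder} gives $V_T\ge v^k/4$ for $T=kv^{k+1}$ and large $K$.
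\end{proof}

\section{Discussion and Open Problems}

We have shown that with binary losses, an online learner does not need to know the structure of her experts in order to attain the best rate. One algorithm serves every class, and the ladder ratio takes the place of $\log K$. With real-valued losses, knowledge of the class can save a factor of $\epsilon^{-2}$ in the number of rounds, and up to a logarithm it cannot save more.

Several questions remain. We do not know the optimal logarithmic factor in \eqref{eq:main}, or whether one is needed. The algorithm of Theorem~\ref{thm:real} enumerates exponentially many scripts, and an efficient version is desirable. Finally, the classes of Theorem~\ref{thm:lower} rely on experts that occasionally do much better than the best one, which the environment could prevent if it were allowed to truncate the losses. Does \eqref{eq:main} hold for real-valued classes that are closed under applying a $1$-Lipschitz function to the losses of a round?

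\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

\begin{proof}
Choose $x_j\in H_j$ with $F(x_j,\theta_j)=1$. Use labels in $[2]^m$, and give the type $\theta_j$ to the experts with exit time $j$.

The outcomes are drawn in stages $j=1,\ldots,m$, independently of $\sigma$. In each round of stage $j$, with probability $p_j$ the outcome is $x_j$ and the stage ends. Otherwise the outcome is uniform in $H_{j-1}$. Here $p_1=1$, and $p_j=1/(w+1)$ for $j>1$. After the last stage, $x_m$ is repeated. The type $\theta_{m+1}$ has loss zero throughout.

Consider a round of stage $j$, and condition on the past draws and on $\sigma_1,\ldots,\sigma_{j-1}$. All past outcomes lie in $H_1\cup\cdots\cup H_{j-1}$, where the types $\theta_j,\ldots,\theta_{m+1}$ have loss zero. So the conditioning determines everything that the learner has seen. An expert with exit time below $j$ has expected loss at least $(1-p_j)/w=p_j$. Any other expert has type $\theta_j$ with probability $1/2$, and so has expected loss at least $p_j/2$. Hence the learner's expected loss is at least half the expected number of completed stages.

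Divide the first $mw$ rounds into $m$ groups of $w$. In each group, unless all stages are already complete, some stage ends with conditional probability at least $1-(1+1/w)^{-w}\ge1/2$. So at least $m/2$ stages are completed in expectation, and the expected regret is at least $m/4$.
\end{proof}

\subsection{The maximum over horizons is necessary}\label{app:envelope}

\begin{lemma}
Let $m$ divide $T$, and let $K=2^m$. Every binary class with $m+1$ types has $V_T\le m+\sqrt{(T/2)\ln(m+1)}$. Every blind algorithm has regret at least $\sqrt{mT/8}$ on an instance of some such class.
\end{lemma}

\begin{proof}
The informed learner runs Exponential Weights on the types, and discards a type once no expert shares its loss history. A type that is present is never discarded. Discarding only lowers the total weight, so the proof of Lemma~\ref{lem:ew} is unaffected. She samples a type and follows an expert with the same history. The two losses can differ only in a round that refines the partition of the types by history, and there are at most $m$ such rounds.

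The lower bound is the construction of \citet{gofer}. Label the experts by $\{0,1\}^m$, and use $m$ blocks of $T/m$ rounds. In each round of block $j$ draw a fair bit. A surviving expert has loss one exactly when its $j$-th bit differs from this bit, and all the other experts have loss one. At the end of the block, only the better half of the survivors is kept. There are at most $m+1$ distinct experts, and the learner's expected loss is at least $T/2$. By Khintchine's inequality, the last survivor has expected loss at most $T/2-\frac m2\sqrt{T/(2m)}$.
\end{proof}

Taking $m=\sqrt T$ gives the gap between $\tO(\sqrt T)$ and $\Omega(T^{3/4})$ stated after Corollary~\ref{cor:main}.

\end{document}
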